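# OPTIMAL COMPUTATIONAL METHODS FOR THE CORE OF A NON-LEVELLED BALANCED $n$-PERSON GAME

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many membership queries are needed to find a point of the $\varepsilon$-core of a balanced game without side payments, when the number $n\geqq5$ of players is fixed and the frontiers are uniformly non-levelled with a fixed, sufficiently large constant. The answer is $\Theta(\varepsilon^{-(n-4)})$, for deterministic and randomized methods alike. For such frontiers of class $C^r$, given by function values, the exponent is $(n-4)/r$. Without any regularity, $O(\varepsilon^{-(n-3)})$ queries suffice. When the game is given by membership procedures, the problem is solvable in polynomial time for four players and is PPAD-complete for five, even with convex payoff sets.

## Introduction

A cooperative game without side payments assigns to each coalition $S\subset N=\{1,\dots,n\}$ the set $V(S)$ of payoff vectors which $S$ can secure. We consider the problem of finding a vector $u$ such that

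$$u\in V(N)\qquad\text{and}\qquad u+(\varepsilon,\dots,\varepsilon)\notin V(S)\quad\text{for every } S .$$

Such a vector is called a point of the $\varepsilon$-core.

SCARF (1967) proved by a pivoting method that a balanced game has a nonempty core, and BILLERA (1970) extended the theorem to $\pi$-balanced games. SHAPLEY (1973) gave a proof in which the vertices of a subdivision are labelled by coalitions. KOJIMA (1974) wrote the problem as a complementarity problem with only $n$ nonlinear variables, and regarded it as the chief application of his algorithm. His storage does not grow as $\varepsilon$ decreases. He also showed that, for smooth complementarity problems, the error of the algorithm is of second order in the mesh. These papers do not say how much work a given accuracy really requires.

For the Brouwer problem this is known. On a $d$-dimensional grid of side $m$, the number of queries needed is of order $m^{d-1}$ (HIRSCH, PAPADIMITRIOU and VAVASIS (1989), CHEN and DENG (2008), CHEN and TENG (2007)). The core problem reduces to a fixed point problem of dimension $n-1$, so about $\varepsilon^{-(n-2)}$ queries suffice. But that is already enough to tabulate the frontiers of all proper coalitions. KINTALI et al. (2013) proved PPAD-completeness for explicitly listed games with a growing number of players. For fixed $n$ we know of no better published upper bound, and of no lower bound polynomial in $1/\varepsilon$.

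The closest work in spirit concerns envy-free cake cutting, where monotonicity also lowers the effective dimension. Polylogarithmic methods are known there for four agents (HOLLENDER and RUBINSTEIN (2025)) and five agents (MACKENZIE and SUZUKI (2026), FILOS-RATSIKAS et al. (2026)). MACKENZIE and SUZUKI also give a polynomial lower bound for seven.

The purpose of this paper is to find the exact exponent for the core. Call a game $\lambda$-non-levelled if, within a proper coalition, one member can always gain a unit at a cost of $\lambda$ units to another. We prove the following for fixed $n$ and $\lambda$.

1. For $\lambda$-non-levelled $\pi$-balanced games with $n\geqq5$, a deterministic method needs $O(\varepsilon^{-(n-4)})$ queries (Theorem (5-3)). If $\lambda$ exceeds a constant depending on $n$, every randomized method needs $\Omega(\varepsilon^{-(n-4)})$ queries, already for games balanced in SCARF's sense (Theorem (10-3)).
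2. Suppose in addition that the frontiers are given by evaluable functions, with derivatives up to order $r\geqq2$ bounded by a fixed, sufficiently large constant. Then the complexity is $\varepsilon^{-(n-4)/r}$ up to a factor $\log^2(1/\varepsilon)$ (Theorems (6-2) and (10-3)).
3. For arbitrary games balanced in SCARF's sense, $O(\varepsilon^{-(n-3)})$ queries suffice if $n\geqq5$, and $O(\log^3(1/\varepsilon))$ if $n=4$ (Theorems (3-2) and (7-1)). With membership procedures as input, four players take polynomial time. Five players give a PPAD-complete problem, even for convex non-levelled games (Theorem (10-4)).

The number 4 arises as $3+1$. Among the frontiers which meet at a solution, three are always transversal, and bisection saves one more dimension. The lower bound shows that a fourth frontier need not be transversal to the others.

Chap. 1 gives the definitions and a degree argument. Chap. 2 describes the method and bounds its cost. Chap. 3 embeds a Brouwer problem of dimension $n-3$ in an $n$-person game. Chap. 4 compares the bounds.

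## Notations

By $e$ we denote a vector of ones, by $e_i$ the $i$-th unit vector, and by $u_S$ the restriction of $u$ to $S$. We write $\langle\cdot,\cdot\rangle$ for the inner product, $\|\cdot\|$ for the Euclidean norm, and $t^+$ for $\max\{t,0\}$. A coalition is a nonempty subset of $N$, and it is proper if it differs from $N$. We assume $n\geqq3$ and that $\varepsilon$ is small. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $n$, the weights and the regularity constants, but not on $\varepsilon$ or the particular game.

## Chap. 1. Mathematical background

### §1. Games and queries

Only nonnegative payoffs matter for the core, so we keep that part of a game and normalize its scale.

(1-1) **Definition:** A game is a family of closed sets $V(S)\subset R^n_+$, one for each coalition, such that

(a) $0\in V(S)$, and if $u\in V(S)$, $v\geqq0$ and $v_S\leqq u_S$ then $v\in V(S)$;

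(b) $u_i\leqq1$ whenever $i\in S$ and $u\in V(S)$.

The $\varepsilon$-core consists of the $u\in V(N)$ such that $u+\varepsilon e$ lies in no $V(S)$. A query asks whether a given point lies in a given $V(S)$.

Up to a constant factor in $\varepsilon$, this is the $\varepsilon$-core of KOJIMA (1974, §15).

(1-2) **Definition:** Fix nonzero vectors $c^S\geqq0$ vanishing outside $S$, with $c^N>0$. A family of proper coalitions is $\pi$-balanced if $c^N$ is a nonnegative combination of its vectors $c^S$. A game is $\pi$-balanced if the intersection of the $V(S)$ over every such family lies in $V(N)$. When the $c^S$ are the incidence vectors (SCARF's weights), we simply say balanced.

We shall use the following fact about SCARF's weights.

(1-3) *No player belongs to all members of a balanced family.*

Indeed, otherwise the coefficients would sum to 1, and every member with a positive coefficient would equal $N$.

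(1-4) **Definition:** Let $\lambda\geqq1$. A game is $\lambda$-non-levelled if, for every proper $S$ and distinct $i,j\in S$,

$$u\in V(S)\ \text{ and }\ 0\leqq t\leqq u_i\qquad\text{imply}\qquad u-te_i+(t/\lambda)e_j\in V(S).$$

This is a uniform version of the usual non-levelness condition (see AUMANN (1985)). It requires neither convexity nor smoothness. It implies, for proper $S$, that

(1-5) $$u_i-v_i\leqq\lambda\sum_{j\in S-\{i\}}(v_j-u_j)^+\qquad\text{if } i\in S,\ u\in V(S),\ v\in R^n_+-V(S).$$

For otherwise player $i$ could raise every other member $j$ to $v_j$ and still keep $v_i$, which would give $v\in V(S)$.

### §2. Critical boxes

Cover the payoff cube $[0,2]^n$ by a grid whose mesh is the largest power of 2 not exceeding $\varepsilon$. In §§2–5 we take the mesh as the unit of length. The cube becomes $D=[0,M]^n$, where $M<4/\varepsilon$ is a power of 2. A *box* is a set $\{u:v\leqq u\leqq v'\}\subset D$ with integer corners $v\leqq v'$. It may be degenerate. A proper coalition $S$ *crosses* the box if $v\in V(S)$ and $v'\notin V(S)$.

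Fix a rational vector $b>0$ satisfying the following condition.

(2-1) **Condition:**
(a) $b$ is not in the span of any $n-1$ of the vectors $c^S$.
(b) If $b$ is a nonnegative combination of the $c^S$ of a family of proper coalitions, then the family is $\pi$-balanced.

Finitely many closed cones are involved, so every generic $b$ near $c^N$ will do.

(2-2) **Definition:** A box with corners $v\leqq v'$ is *critical* if $v'$ lies in no proper $V(S)$ and $b$ is a nonnegative combination of the $c^S$ with $S$ proper and $v\in V(S)$.

This can be tested by $O(1)$ queries. A box containing a critical box is critical. By (2-1), the coalitions crossing a critical box form a $\pi$-balanced family with at least $n$ members.

(2-3) **Lemma:** In a $\pi$-balanced game, a critical box with sides at most 1 yields a point of the $\varepsilon$-core after $O(\log M)$ further queries.

*Proof.* We have $v\in V(N)$, and $v+e$ lies in no proper $V(S)$. Find by bisection the largest integer $k$ with $v+ke\in V(N)$. Then $v+(k+1)e$ lies in no $V(S)$. Q.E.D.

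Choose $\kappa$ so that $\kappa\langle c^S,e\rangle>\langle b,e\rangle$ for all $S$. At an integer point $v$, put $g(v)=\kappa c^S-b$ for the first proper $S$ (in a fixed order) with $v\in V(S)$. If there is none, put $g(v)=-b$. Extend $g$ linearly over the standard triangulation of the unit cubes.

Let $Q$ be a noncritical box. The test supplies a convex set $C(Q)$ such that

$$g(Q)\subset C(Q)\qquad\text{and}\qquad 0\notin C(Q).$$

If the upper corner lies in a proper $V(S)$, take $C(Q)=\{y:\langle y,e\rangle>0\}$. Otherwise take the cone appearing in (2-2), translated by $-b$.

(2-4) **Lemma:** The facets of $D$ are noncritical, and $\deg(g,D,0)\neq0$.

*Proof.* The facet $u_i=0$ lies in $V(\{i\})$. So it is noncritical, and $\langle g,e\rangle>0$ on it. The facet $u_i=M$ meets no $V(S)$ with $i\in S$. So it is noncritical, and $g_i=-b_i<0$ on it. The map

$$g^0(u)=\Bigl(M-\frac{M}{2n}\Bigr)e-u$$

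satisfies the same strict inequalities on the same facets. Hence the linear homotopy from $g$ to $g^0$ has no zero on $\partial D$, and the degree is $(-1)^n$. Q.E.D.

(2-5) **Lemma:** Suppose that the boundary of a full-dimensional box $R$ is covered by $k$ tested noncritical boxes. Then $\deg(g,R,0)$ can be found without further queries. For rational weights this takes time polynomial in $k$ and $\log M$.

*Proof.* Divide $\partial R$ by the coordinate hyperplanes through the corners of these boxes, and triangulate it without new vertices. Each simplex then lies in one of the boxes. At each vertex $v$, choose among $-b$ and the $\kappa c^S-b$ a vector which belongs to $C(Q)$ for every box $Q\ni v$ of the cover. One exists, since $g(v)$ qualifies.

Let $g'$ be the piecewise linear extension. Both $g$ and $g'$ map a simplex lying in $Q$ into $C(Q)$, so they have the same degree. The degree of $g'$ is the signed number of simplices whose images meet a generic ray. Q.E.D.

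## Chap. 2. A bisection method

Bisection guided by the degree is the device of HIRSCH, PAPADIMITRIOU and VAVASIS (1989) and CHEN and DENG (2008). They examine every grid point of a cut. We refine a cut only where it is critical, and we show that a cut can be found on which this seldom happens.

### §3. The algorithm

Let $R$ be a full-dimensional box and $F=R\cap\{u_j=c\}$. For $h$ a power of 2, the hyperplanes $u_i=kh$ ($i\neq j$, $k$ an integer) divide $F$ into boxes. We call them the *$h$-cells* of $F$.

(3-1) **Algorithm:**

(i) Let $R=D$.

(ii) Let $L$ be the length of a longest side of $R$, and $j$ its direction. If $L<12$, test all unit cubes of $R$ and stop at a critical one.

(iii) Choose an integer $c$ in the middle third of that side. Let $F=R\cap\{u_j=c\}$.

(iv) Test the $h$-cells of $F$, where $h$ is the least power of 2 with $h\geqq L$. Test the $h/2$-cells inside each critical $h$-cell, and so on down to the 1-cells. If a critical 1-cell is found, stop.

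(v) Compute the degree of $g$ on the two parts into which $F$ cuts $R$. Replace $R$ by a part of nonzero degree, and return to (ii).

By induction, the boundaries of the two parts in (v) are covered by tested noncritical boxes. Hence (v) can be executed, by Lemmas (2-4) and (2-5) and the additivity of the degree. Thus $R$ always contains a zero of $g$, and a unit cube containing that zero is critical. The algorithm therefore ends with a critical box of sides at most 1. It never consults $V(N)$. In any $n$ consecutive rounds, $L$ decreases to at most $2L/3$.

(3-2) **Theorem:** With SCARF's weights and any choices in (iii), Algorithm (3-1) uses $O(M^{n-3})$ queries if $n\geqq4$, and $O(\log^2M)$ queries if $n=3$. Hence a point of the $\varepsilon$-core of any balanced game is found by $O(\varepsilon^{-(n-3)})$, respectively $O(\log^2(1/\varepsilon))$, queries.

*Proof.* It suffices to show that a cut has $O((L/h)^{n-3})$ critical $h$-cells, and then to sum over $h$ and over the rounds.

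Let $S$ cross a critical $h$-cell. Along an increasing edge path from the lower corner to the upper corner, some edge leaves $V(S)$. Let $k\neq j$ be its direction. By (1-3), some $T$ with $k\notin T$ also crosses the cell. So some edge leaves $V(T)$, in a direction $l\neq j,k$.

Fix $S,T,k,l$ and the positions of the two edges within the cell. There are $O(1)$ choices. Fix also the sides of the cell in the other $n-3$ directions. There are $O((L/h)^{n-3})$ choices. Membership in $V(T)$ does not depend on $u_k$, and a line in direction $l$ leaves $V(T)$ at most once. So the side in direction $l$ is determined. The line carrying the first edge is now fixed, and it leaves $V(S)$ at most once. So the side in direction $k$ is determined too. Q.E.D.

### §4. Three transversal frontiers

In §4 and §5 the game is $\lambda$-non-levelled, the weights are arbitrary, and $n\geqq4$. Call a triple $\tau$ of distinct proper coalitions *independent* if none of them is the union of the other two.

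(4-1) **Lemma:**

(a) Any four distinct proper coalitions contain an independent triple.

(b) An independent triple can be numbered $S_1,S_2,S_3$ so that some set $P=\{p_1,p_2,p_3\}$ of three players satisfies one of the following:

(T) $p_k\in S_k$ for each $k$, and $p_k\notin S_l$ for $l>k$;

(C) $S_k\cap P=P-\{p_k\}$ for each $k$.

*Proof.* (a) Order the four sets by size. If no triple were independent, the third and the fourth would both equal the union of the first two.

(b) Suppose that some player $p_1$ lies in exactly one of the sets, say $S_1$. Number the other two so that $S_2\not\subset S_3$. Any $p_2\in S_2-S_3$ and $p_3\in S_3$ then give (T). If there is no such player, each $S_k$ is contained in the union of the other two, and strictly so. Take $p_k$ in that union but outside $S_k$. It lies in both of the other sets, so (C) holds. Q.E.D.

Both patterns are sign-nonsingular in the sense of BRUALDI and SHADER (1995). The next lemma is a nonlinear, quantitative form of this fact.

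Fix a set $P(\tau)$ as in (b) for each independent $\tau$. A *dyadic cube* of side $h$, a power of 2, is a cube in $D$ of that side with corners in $hZ^n$. A *$\tau$-cube* is a dyadic cube crossed by all members of $\tau$. Its *shadow* is its projection on the $n-3$ coordinates outside $P(\tau)$. The dyadic parent of a $\tau$-cube is a $\tau$-cube. By Lemma (4-1-a), every critical dyadic cube is a $\tau$-cube for some independent $\tau$.

(4-2) **Lemma:** Let $\Lambda=\lceil3n\lambda\rceil^3$. If two $\tau$-cubes of side $h$ have the same shadow, their lower corners differ by at most $\Lambda h$ in every coordinate.

*Proof.* Let $\Delta$ be the difference of the lower corners. It vanishes outside $P=P(\tau)$. Put $\gamma=3n\lambda$. Apply (1-5) to the lower corner of one cube and the upper corner of the other. For $i\in S\in\tau$ and $\rho\geqq h$ we obtain:

$(*)$ if $|\Delta_i|>\gamma\rho$, then some $j\in S\cap P$ has $|\Delta_j|>\rho$ and $\Delta_i\Delta_j<0$.

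Indeed, otherwise $|\Delta_i|\leqq h+\lambda n(h+\rho)\leqq\gamma\rho$.

In case (T), apply $(*)$ to $S_3,S_2,S_1$ in turn. This gives $|\Delta_{p_3}|\leqq\gamma h$, $|\Delta_{p_2}|\leqq\gamma^2h$ and $|\Delta_{p_1}|\leqq\gamma^3h$.

In case (C), suppose for instance that $|\Delta_{p_1}|>\gamma^2h$. By $(*)$ for $S_3$ and $S_2$, both $\Delta_{p_2}$ and $\Delta_{p_3}$ exceed $\gamma h$ in absolute value and have the sign opposite to $\Delta_{p_1}$. This contradicts $(*)$ for $S_1$. Q.E.D.

### §5. The choice of the cut

By Lemma (4-2), the box $R$ meets $O(L^{n-3})$ critical unit cubes, so an average cut meets $O(L^{n-4})$. We must find such a cut without listing them all. The method is given $\lambda$.

(5-1) **Lemma:** Steps (iii) and (iv) can be executed with a family of dyadic cubes meeting $R$, of sides less than $2L$ and called *listed*, such that:

(a) Apart from $O(1)$ initial queries, $O(1)$ queries are made for each listed cube, at points of that cube.

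(b) There are $O(L^{n-4})$ listed cubes if $n\geqq5$, and $O(\log^3L)$ if $n=4$.

(c) There are $O((L/h)^{n-4}\log^2L)$ listed cubes of side $h$. If $h<L$, their parents are listed.

*Proof.* For an interval $I$, let $\mathcal L(I,h)$ be the list of pairs $(\tau,Q)$, where $\tau$ is independent and $Q$ is a $\tau$-cube of side $h$ meeting $R\cap\{u_j\in I\}$. For $I'\subset I$, the list $\mathcal L(I',h/2)$ is obtained by testing the children of the cubes in $\mathcal L(I,h)$.

Let $\mu(I,h)$ be $h^{n-3}$ times the number of distinct pairs ($\tau$, shadow of $Q$) in $\mathcal L(I,h)$. It does not increase when $I$ shrinks or $h$ is halved. Lemma (4-2) gives

$$|\mathcal L(I,h)|=O(\mu(I,h)/h^{n-3}).$$

It also gives, for subintervals $I',I''$ of $I$ at distance more than $(\Lambda+1)h$,

(5-2) $$\mu(I',h)+\mu(I'',h)\leqq\mu(I,h).$$

For $k\geqq0$, let $h_k$ be the largest power of 2 not exceeding $\max\{1,2^k/(k+1)^2\}$. Then $h_0=1$, and $h_{k+1}$ is $h_k$ or $2h_k$. Define

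$$\ell_0=0,\qquad \ell_{k+1}=2\ell_k+(\Lambda+2)h_k .$$

Since $\sum h_k2^{-k}<\infty$, the length $\ell_k$ is of exact order $2^k$ for $k\geqq1$. Let $K$ be the largest index with $\ell_K\leqq L/4$. Then $2^K$ is of exact order $L$.

Choose an interval $I_K$ of length $\ell_K$, with integer ends, in the middle third. Compute $\mathcal L(I_K,h)$ for $h$ descending from the initial value in (iv) to $h_K$. Then, for $k=K-1,\dots,0$, consider the two intervals of length $\ell_k$ at the ends of $I_{k+1}$. Let $I_k$ be the one with the smaller $\mu(\cdot,h_k)$, and keep $\mathcal L(I_k,h_k)$. Finally $I_0$ is a single integer, which we take as $c$.

The listed cubes are those in the descending lists and in the $\mathcal L(I_k,h_k)$. Every $I_k$ contains $c$. Hence every critical $h$-cell of $F$ lies in a listed cube of side $h$, and (a) follows.

Clearly $\mu(I_K,h)=O(L^{n-3})$. So a descending list has $O((L/h)^{n-3})$ members, where $L/h=O(\log^2L)$. By (5-2),

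$$\mu(I_k,h_k)\leqq\tfrac12\,\mu(I_{k+1},h_k)\leqq\tfrac12\,\mu(I_{k+1},h_{k+1}).$$

Hence $\mu(I_k,h_k)=O(2^kL^{n-4})$, and

$$|\mathcal L(I_k,h_k)|=O\bigl((L/h_k)^{n-4}(k+1)^2\bigr).$$

Lists of equal side are nested, so (c) follows. Summing over $k\leqq K$, with $h_k\geqq2^{k-1}/(k+1)^2$, gives (b). Q.E.D.

Summing over the rounds and applying Lemma (2-3), we obtain the main upper bound.

(5-3) **Theorem:** Fix $n$, $\lambda$ and the weights. A point of the $\varepsilon$-core of a $\lambda$-non-levelled $\pi$-balanced game is found deterministically by $O(\varepsilon^{-(n-4)})$ queries if $n\geqq5$, and by $O(\log^4(1/\varepsilon))$ queries if $n=4$.

### §6. Smooth frontiers

From here on, payoffs are measured in the original units. We use the higher accuracy of interpolation for smooth data, which KOJIMA (1974, §11) exploited for $r=2$.

(6-1) **Definition:** A game is $(r,A)$-smooth if each proper $V(S)$ has the form

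$$\{u\geqq0:\ u_S\in[0,2]^S,\ \varphi_S(u_S)\leqq0\},$$

where $\varphi_S$ is of class $C^r$, its derivatives of order at most $r$ are bounded by $A$, and its first partial derivatives are at least $1/A$. For such games a query may also ask for a value of $\varphi_S$.

(6-2) **Theorem:** Fix $n\geqq5$, $r\geqq2$, $A$ and the weights. A point of the $\varepsilon$-core of an $(r,A)$-smooth $\pi$-balanced game is found deterministically by $O(\varepsilon^{-(n-4)/r}\log^2(1/\varepsilon))$ queries.

*Proof.* Let $H$ be a small power of 2. On each cube of the grid of mesh $H$, interpolate $\varphi_S$ by a polynomial of degree $r-1$ in each variable, at equally spaced nodes including the ends. The resulting function $\tilde\varphi_S$ is continuous. By Taylor's formula it differs from $\varphi_S$ by at most $CH^r$, and its first derivatives differ by $O(H^{r-1})$. Take the largest $H$ with $4ACH^r\leqq\varepsilon$.

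Define $V'(S)$ as in (6-1) with $\tilde\varphi_S+CH^r$ in place of $\varphi_S$, and adjoin the points with $u_S=0$. Let $V'(N)=V(N)$. Then $V'(S)\subset V(S)$, so $V'$ is $\pi$-balanced. The partial derivatives of $\tilde\varphi_S$ lie in $[1/(2A),2A]$, so $V'$ is $4A^2$-non-levelled. For $u\geqq0$, the relation $u+\varepsilon e\in V(S)$ implies $u+\frac\varepsilon2e\in V'(S)$. Hence it suffices to apply Theorem (5-3) to $V'$ with accuracy $\varepsilon/2$.

All queries about the proper $V'(S)$ within one $H$-cube are answered by $O(1)$ values of the $\varphi_S$. A round whose longest side is $L\leqq H$ visits $O(1)$ such cubes. If $L>H$, every smaller listed cube lies in a listed $H$-cube. By (5-1-a) and (5-1-c), the round then visits $O((L/H)^{n-4}\log^2(1/\varepsilon))$ of them. Sum over the rounds. Q.E.D.

### §7. Four-person games

For four players and SCARF's weights, non-levelness can be dropped. We first tilt the data, as HOLLENDER and RUBINSTEIN (2025) do for valuations. The counting step below resembles the decomposition argument for matching markets (DEMANGE and GALE (1985)).

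(7-1) **Theorem:** A point of the $\varepsilon$-core of any balanced four-person game is found deterministically by $O(\log^3(1/\varepsilon))$ queries, with computation polynomial in $\log(1/\varepsilon)$.

*Proof.* Let $\alpha=\varepsilon/12$. Replace each proper $V(S)$ by

$$\Bigl\{u\geqq0:\ u+\alpha\Bigl(\sum_{i\in S}u_i\Bigr)e\in V(S)\Bigr\}.$$

The new game is balanced and $\lambda$-non-levelled with $\lambda=1+1/\alpha$. Its $\varepsilon/2$-core lies in the old $\varepsilon$-core, and a query about it is one query about the old game. We work with the new game. Let the mesh $\omega$ be the largest power of 2 with $((4\lambda)^4+1)\omega\leqq\varepsilon/2$. As in Lemma (2-3), it suffices to find $u\in V(N)$ such that $u+\frac\varepsilon2e$ lies in no proper $V(S)$.

For a grid level $t\in[0,2]$ and $T\subset\{1,2,3\}$ with one or two members, let

$$W_t(T)=\{x\in R^3_+:\ (x,t)\in V(T)\cup V(T\cup\{4\})\}.$$

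Apply Theorem (3-2), with $n=3$, to these sets. After $O(\log^2(1/\omega))$ queries we have a point $x(t)$ with two properties. First, $x(t)+\omega e$ lies in no $W_t(T)$. Second, the vector $b\in R^3$ of (2-1) is a nonnegative combination of the incidence vectors of the $T$ with $x(t)\in W_t(T)$.

We claim that the points $x,x'$ of two adjacent levels satisfy

(7-2) $$|x_i-x_i'|\leqq(4\lambda)^4\omega\qquad(i=1,2,3).$$

If $i\in T$ and $x$ lies in the set of $T$ at its level, then (1-5) gives

$$x_i-x_i'\leqq\lambda\Bigl(3\omega+\sum_{j\in T-\{i\}}(x_j'-x_j)^+\Bigr).$$

Put $\rho_k=(4\lambda)^k\omega$. For some $k\in\{0,1,2,3\}$, none of the three numbers $|x_i-x_i'|$ lies in $(\rho_k,\rho_{k+1}]$. Let

$$X=\{i:x_i-x_i'>\rho_{k+1}\},\qquad Y=\{i:x_i'-x_i>\rho_{k+1}\}.$$

By the inequality above, each such $T$ which meets $X$ is a pair whose other member is in $Y$. Hence $\sum_Xb_i\leqq\sum_Yb_i$. By symmetry equality holds. But $b>0$, and (2-1-a) excludes the relations $b_i=b_j$ and $b_i=b_j+b_l$. So $X$ and $Y$ are empty, which proves (7-2).

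At each level we write a vector $(1,1,1,y(t))$ as a nonnegative combination of incidence vectors of proper $S$ with $(x(t),t)\in V(S)$. If $(x(t),t)\in V(\{1,2,3\})$, we use this coalition alone, so that $y(t)=0$. Otherwise we use (2-1-b), taking $T$ or $T\cup\{4\}$ for each $T$. Note that $y(2)=0$.

Find by bisection the highest grid level $t_0$ which player 4 can secure alone. Suppose first that $(x(t_0),t_0)\in V(\{1,2,3\})$. Raise $x(t_0)$ by the largest multiple of $\omega e$ which preserves this. The resulting point lies in $V(\{1,2,3\})\cap V(\{4\})\subset V(N)$, and it is the required $u$.

Otherwise add $\{4\}$ to the combination at $t_0$, so that $y(t_0)\geqq1$. Bisection finds $t\geqq t_0$ with $y(t)\geqq1>y(t+\omega)$. The two families together are balanced. Hence

$$u=(\min\{x(t),x(t+\omega)\},\,t)\in V(N),$$

the minimum being taken componentwise. The point $(x(t)+\omega e,\,t+\omega)$ lies in no proper $V(S)$. For $\{1,2,3\}$ this follows from $y(t)\geqq1$, for $\{4\}$ from $t\geqq t_0$, and for the rest from the first property of $x(t)$. By (7-2), $u+\frac\varepsilon2e$ dominates this point.

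Only $O(\log(1/\omega))$ levels are examined. The bound on the computation follows from Lemma (2-5). Q.E.D.

## Chap. 3. Lower bounds

Throughout this chapter $n\geqq5$, $d=n-3$ and $r\geqq1$. We build a game in which the frontiers of all $n$ coalitions $N-\{i\}$ nearly contain a common $d$-dimensional sheet. Small displacements of the frontiers then encode a vector field on the sheet.

### §8. The discrete Brouwer problem

(8-1) **Problem:** A map $w:\{0,\dots,m\}^d\to\{-1,0,1\}^d$ is given, with $w_i(v)\leqq0$ if $v_i=0$ and $w_i(v)\geqq0$ if $v_i=m$. Find a unit cube of the grid such that $0$ is in the convex hull of the values of $w$ at its vertices.

We use two known results.

(8-2) **Theorem:** Let $d\geqq2$ be fixed.

(a) (CHEN and TENG (2007), Theorem 2.2.) A randomized method for Problem (8-1) needs an expected number $\Omega(m^{d-1})$ of evaluations of $w$ in the worst case.

(b) (CHEN and DENG (2009).) If $w$ is given by a Boolean circuit, Problem (8-1) is PPAD-hard.

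The original statements are special cases of (8-1). In (a), after a change of sign, the values are $0$ and $\pm e_i$, opposite values never occur in one unit cube, and a zero is sought. In (b), $d=2$ and a unit square with three colours is sought. We replace the colours of the left side, the bottom side and the remaining boundary by $-e_1$, $-e_2$ and $e_1+e_2$. For $i>2$ we let $w_i=-1$ if $v_i=0$, and $w_i=1$ otherwise.

Extend $w$ to the integer points $v$ outside $[0,m]^d$ by letting $w_i(v)$ be $-1$, $0$ or $1$ according as $v_i<0$, $0\leqq v_i\leqq m$ or $v_i>m$. Fix a piecewise polynomial $\chi\geqq0$ of class $C^r$, vanishing outside $(-1,1)$, whose integer translates sum to 1. Put

$$f(x)=\sum_{v\in Z^d}w(v)\prod_{i=1}^d\chi(x_i-v_i).$$

(8-3) **Lemma:**

(a) The derivatives of $f$ of order at most $r$ are bounded independently of $m$ and $w$. Each $f(x)$ depends on at most $2^d$ values of $w$.

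(b) $\langle f(x),x\rangle\geqq-dm$ for all $x$.

(c) There is $\rho=\rho(d)>0$ such that, if $\|f(x)\|<\rho$, a unit cube containing $x$ touches a solution of (8-1).

*Proof.* (a) is clear. For (b), note that $x_if_i(x)\geqq0$ unless $0<x_i<m$, and that $|f_i|\leqq1$.

(c) The vector $f(x)$ is a convex combination of the values of $w$ on a unit cube $Q\ni x$. Let $y_i=1$ if $Q\subset\{x_i\geqq m\}$, let $y_i=-1$ if $Q\subset\{x_i\leqq0\}$, and let $y_i=0$ otherwise. Then $\langle w(v),y\rangle\geqq0$ at all vertices of $Q$, and $\langle w(v),y\rangle\geqq1$ at those outside $[0,m]^d$. So the outside vertices have total coefficient $O(\rho)$.

The other vertices belong to one unit cube of the grid, and the convex hull of their values comes within $O(\rho)$ of $0$. Only finitely many such hulls exist. So for small $\rho$ this hull contains $0$. Q.E.D.

### §9. Construction of the game

Let $p_k=(\cos\frac{2\pi k}n,\sin\frac{2\pi k}n)$ and $\zeta(z)=\sum_kz_kp_k$ for $z\in R^n$. Define the symmetric matrix $B$ by

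$$B_{ik}=\frac1{n-1}+\langle p_i,p_k\rangle,\qquad\text{so that}\qquad\langle Bz,z\rangle=\frac{\langle z,e\rangle^2}{n-1}+\|\zeta(z)\|^2 .$$

It is positive semidefinite of rank 3, and $Be=\frac n{n-1}e$. Let the columns of the $n\times d$ matrix $U$ be an orthonormal basis of its kernel. Since $\sum p_k=0$,

$$J_{ik}:=\sum_{j\neq i}B_{jk}=1-\langle p_i,p_k\rangle .$$

Thus $J_{ii}=0$, $J_{ik}>0$ for $k\neq i$, and $\sum_kJ_{ik}=n$. The $i$-th row of $J$ can therefore serve as the normal to a non-levelled frontier of $N-\{i\}$, although $J$ has rank only 3. The matrix $2J$ consists of the squared distances of points on a circle, and its low rank is classical (see GOWER (1985)).

Let $\eta=1/100$. Let $\sigma$ be a nondecreasing piecewise polynomial function of class $C^r$ which vanishes on $[-\eta,\eta]$. We apply it to vectors componentwise, and put

$$G^0(z)=Bz+\sigma(z),\qquad\Phi_i(z)=\sum_{j\neq i}G^0_j(z)=\sum_{k\neq i}\bigl(J_{ik}z_k+\sigma(z_k)\bigr).$$

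(9-1) **Lemma:** $\sigma$ can be chosen so that

$$z\geqq-e,\quad z_i=-1,\quad\Phi_i(z)\leqq1\qquad\text{imply}\qquad G^0_i(z)\leqq-1/10 .$$

If $n=5$, it can be chosen convex.

*Proof.* Take $\sigma(t)=3n^2t$ for $|t|\geqq1$. If $z_k\geqq n-1$ for some $k\neq i$, then $\Phi_i\geqq3n^2-n>1$. So all $|z_k|\leqq n$, and $G_i^0\leqq2n^2-3n^2$.

For $n=5$ we may instead take $\sigma(t)=7((t-\eta)^+/\eta)^{r+1}$. Then $\Phi_i\geqq\sigma(z_k)-5$ for $k\neq i$, so all $z_k<2\eta$. The diagonal entries of $B$ are $5/4$. The other entries of a row are $\sqrt5/4$ twice and $-\sqrt5/4$ twice. Hence

$$G_i^0\leqq-\frac54+\frac{\sqrt5}2(1+2\eta)<-\frac1{10}.\qquad\text{Q.E.D.}$$

We relate $z$ to the payoff vector by $z=au-e$. The integer $a$ is chosen so large that, whenever $u\geqq0$ and $u_k\geqq1$, we have $\Phi_i>1$ for all $i\neq k$ and $\sum_i\Phi_i>1$.

Let $\theta>0$ be a small rational constant, to be fixed last. Until it is fixed, constants in $O(\cdot)$ depend only on $n$ and $r$, and not on $\theta$, $m$ or $w$. Put

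$$s=\theta/m,\qquad\delta=\theta s^r,\qquad\Psi(z)=\sqrt\theta\,\|U^Tz\|^2e+\delta\,Uf(U^Tz/s).$$

On a fixed bounded set, $\Psi$ and its derivatives of order at most $r$ are $O(\sqrt\theta)$. Define

$$\varphi_i(z)=\Phi_i(z)+\sum_{j\neq i}\Psi_j\bigl(z-\langle p_i,\zeta(z)\rangle e_i\bigr).$$

Since $\|p_i\|=1$, the argument of $\Psi_j$ does not depend on $z_i$. Hence neither does $\varphi_i$. The game consists of the following subsets of $R^n_+$:

$$\begin{aligned}
V(S)&=\{u:u_S=0\}\qquad(|S|\leqq n-2),\\
V(N-\{i\})&=\{u:\ u_k\leqq2\ (k\neq i),\ \ \varphi_i(au-e)\leqq0\},\\
V(N)&=\Bigl\{u:\ u\leqq2e,\ \ \sum_i\varphi_i(au-e)\leqq0\Bigr\}.
\end{aligned}$$

(9-2) **Lemma:** For small $\theta$, this is a balanced game. It is $\lambda_0$-non-levelled and $(r,A_0)$-smooth, where $\lambda_0$ and $A_0$ depend only on $n$ and $r$. If $n=5$, $r\geqq2$ and $\sigma$ is convex, then every $V(S)$, including $V(N)$, is convex.

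*Proof.* For $u\in[0,2]^n$, the derivatives $\partial\varphi_i/\partial z_k$ ($k\neq i$) lie between two positive constants, and all derivatives up to order $r$ are bounded. Also $\Phi_i(-e)\leqq-n$. With the choice of $a$, these facts give (1-1), (1-4) and (6-1). For $|S|\leqq n-2$ we use $\varphi_S=\sum_{k\in S}u_k$.

If $r\geqq2$, the Hessian of $\Psi_j$ with respect to $U^Tz$ is $2\sqrt\theta\,I+O(\theta)$. So $\Psi_j$ is convex, and $\varphi_i$ is convex whenever $\sigma$ is.

It remains to prove balancedness. Let $u\neq0$ lie in $V(S)$ for all $S$ of a balanced family, with all coefficients positive. If all members have size $n-1$, then all the $N-\{i\}$ occur, by (1-3). Hence $u\in V(N)$.

Otherwise let $i$ belong to a smaller member, so that $u_i=0$. A player with positive payoff is covered only by members of size $n-1$, so these have total coefficient at least 1. Those containing $i$ have total coefficient less than 1. Hence $N-\{i\}$ is a member, and $\Phi_i(z)\leqq O(\sqrt\theta)$. By Lemma (9-1),

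$$\sum_j\varphi_j(z)=(n-1)\bigl(\Phi_i(z)+G_i^0(z)\bigr)+O(\sqrt\theta)<0 .$$

Thus $u\in V(N)$. Q.E.D.

### §10. The core of the game

(10-1) **Lemma:** Let $\theta$ be small and $\varepsilon\leqq\theta\delta$. Let $u$ be any point of the $\varepsilon$-core, and put $z=au-e$ and $x=U^Tz/s$. Then $\|f(x)\|=O(\sqrt\theta)$.

*Proof.* We have $u\in[0,1]^n$ and $u+\varepsilon e\notin V(N-\{i\})$, so $\varphi_i(z)\geqq-O(\varepsilon)$ for every $i$. Since $\sum\varphi_i(z)\leqq0$, every $\varphi_i(z)$ is $O(\varepsilon)$.

Let $G=G^0(z)+\Psi(z)$. By the Lipschitz bound on $\Psi$,

$$\varphi_i(z)=\sum_{j\neq i}G_j+O(\sqrt\theta\,\|\zeta(z)\|).$$

The matrix $ee^T-I$ is invertible, so $\|G\|=O(\varepsilon+\sqrt\theta\,\|\zeta(z)\|)$.

Put $z'=z+\frac{n-1}n\sqrt\theta\,\|U^Tz\|^2e$. Then $\zeta(z')=\zeta(z)$, $U^Tz'=sx$, and

(10-2) $$G=Bz'+\sigma(z)+\delta\,Uf(x).$$

The map $\zeta$ vanishes on the kernel of $B$. Hence

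$$\|\zeta(z)\|=O(\|Bz'\|)=O(\|G\|+\|\sigma(z)\|+\delta).$$

Substitute this in the bound for $G$, and absorb the term in $\|G\|$. We get

$$\|G\|=O\bigl(\sqrt\theta\,(\delta+\|\sigma(z)\|)\bigr).$$

Now take the inner product of (10-2) with the bounded vector $z'$. The first term on the right gives $\langle Bz',z'\rangle\geqq0$. If $\sigma(z_k)\neq0$, then $|z_k|>\eta$ and $\sigma(z_k)$ has the sign of $z_k$. Also $|z_k'-z_k|\leqq\eta/2$. So the second term gives at least $\frac\eta2\|\sigma(z)\|$. The third gives $\delta s\langle f(x),x\rangle\geqq-d\theta\delta$, by (8-3-b). Therefore

$$\frac\eta2\|\sigma(z)\|\leqq d\theta\delta+O\bigl(\sqrt\theta\,(\delta+\|\sigma(z)\|)\bigr).$$

It follows that $\|\sigma(z)\|$ and $\|G\|$ are both $O(\sqrt\theta\,\delta)$. Finally, multiplying (10-2) by $U^T$ gives $\delta f(x)=U^T(G-\sigma(z))$. Q.E.D.

We now fix $\theta$ so small that Lemma (9-2) holds and Lemma (10-1) gives $\|f(x)\|<\rho$. By (8-3-c), every point of the $\varepsilon$-core then reveals a solution of Problem (8-1), provided that $\varepsilon\leqq\theta^{r+2}m^{-r}$.

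(10-3) **Theorem:** Let $n\geqq5$. Consider randomized methods which find a point of the $\varepsilon$-core with probability at least $2/3$.

(a) There is $\lambda_0(n)$ such that, for $\lambda\geqq\lambda_0(n)$, every such method for $\lambda$-non-levelled balanced games needs $\Omega(\varepsilon^{-(n-4)})$ queries.

(b) For $r\geqq2$ there is $A_0(n,r)$ such that, for $A\geqq A_0(n,r)$, every such method for $(r,A)$-smooth balanced games needs $\Omega(\varepsilon^{-(n-4)/r})$ queries. For $n=5$ this holds even if all $V(S)$ are convex.

*Proof.* Take $r=1$ for (a). Let $m$ be the largest integer with $\varepsilon\leqq\theta^{r+2}m^{-r}$. Given $w$, run the method on the game of §9. By (8-3-a), each membership or value query is answered by $O(1)$ evaluations of $w$. From the output compute $x$, and inspect the $O(1)$ unit cubes near it. Repeat until a solution of (8-1) is found. The expected number of runs is at most $3/2$. By (8-2-a), a run needs $\Omega(m^{d-1})=\Omega(\varepsilon^{-(n-4)/r})$ queries. Q.E.D.

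Finally, let the input consist of $\varepsilon$ in binary and of polynomial-time procedures deciding the membership of rational points in the $V(S)$. The stated properties of the game are promised. We call such a problem PPAD-complete if it is PPAD-hard and reduces in polynomial time to a problem in PPAD.

(10-4) **Theorem:** In this model, finding a point of the $\varepsilon$-core of a balanced $n$-person game takes polynomial time for $n=3,4$. It is PPAD-complete for each fixed $n\geqq5$, even for games which are non-levelled with a constant depending only on $n$. For $n=5$ all the $V(S)$ may in addition be convex.

*Proof.* The first assertion follows from Theorems (3-2) and (7-1) and Lemma (2-5).

For hardness, apply §9 with $r=2$ to an instance of (8-2-b), and take $\varepsilon=\theta^4m^{-2}$. All constants of the construction can be taken in one fixed algebraic number field. So the membership tests and the computation of $x$ take polynomial time.

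For the reduction to PPAD, extend the map $g$ of §2 to a collar around $D$ by the homotopy of Lemma (2-4). The extension is Lipschitz, can be evaluated in polynomial time, and points strictly inward on the outer boundary. Finding an approximate zero of it is a Brouwer problem, which lies in PPAD (PAPADIMITRIOU (1994)). Its norm is bounded below by a positive constant on the collar and on the noncritical unit cubes. So an approximate zero lies in a critical unit cube, and Lemma (2-3) applies. Q.E.D.

## Chap. 4. Concluding discussion

The table collects the bounds for fixed $n\geqq5$. The lower bounds use SCARF's weights and sufficiently large fixed $\lambda$ or $A$. The last two upper bounds hold for any fixed weights.

| Balanced games | Lower bound (randomized) | Upper bound (deterministic) |
|---|---|---|
| arbitrary | $\varepsilon^{-(n-4)}$ | $\varepsilon^{-(n-3)}$ |
| $\lambda$-non-levelled | $\varepsilon^{-(n-4)}$ | $\varepsilon^{-(n-4)}$ |
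| $(r,A)$-smooth, $r\geqq2$ | $\varepsilon^{-(n-4)/r}$ | $\varepsilon^{-(n-4)/r}\log^2(1/\varepsilon)$ |

KOJIMA (1974, §17) attributed the efficiency of his algorithm to three features: a subdivision of small dimension, automatic refinement, and accuracy of second order. For the core of non-levelled games, the table shows how much each can give in the worst case. The problem behaves like a Brouwer problem of dimension $n-3$, and of no smaller dimension. Reusing coarse computations saves at most a constant factor, since restarting Algorithm (3-1) at each halving of $\varepsilon$ is already of optimal order. Smoothness of order $r$ divides the exponent by exactly $r$.

We have not determined the exponent for games with level pieces in their frontiers. For $n\geqq5$ and SCARF's weights it lies between $n-4$ and $n-3$. The tilt of §7 does not close this gap, because it makes $\lambda$ of order $1/\varepsilon$, and the constant in Theorem (5-3) grows with $\lambda$.
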